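# A Short Proof that the Epistemic μ-Calculus Cannot Express Synchronous Blind Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dima, Maubert and Pinchinat proved that, under synchronous perfect recall, the epistemic μ-calculus does not subsume ATL with imperfect information: no sentence expresses that a blind agent with two actions has a uniform strategy to reach $p$. Their proof uses jumping tree automata, parity games and game bisimulations. We give a short proof of the same theorem directly from the fixpoint semantics. Given a sentence, we build a tree in which moving one edge destroys every winning strategy of the agent but leaves the truth of the sentence unchanged.

## 1 Introduction

With perfect information, the strategic operators of Alternating-time Temporal Logic (ATL) have fixpoint definitions [1]. With imperfect information, an agent must act alike in situations that she cannot distinguish. One might hope to recover fixpoint definitions by adding knowledge modalities to the μ-calculus [7], which gives the epistemic μ-calculus [8].

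Bulling and Jamroga [4] showed that this fails for their alternating epistemic μ-calculus under a memoryless semantics. For perfect recall, Bozianu, Dima and Enea [3] gave an informal reason for failure: the agent may not observe that her objective has been reached. Dima, Maubert and Pinchinat [5, Theorem 11] proved that, for a synchronous blind agent $a$, the formula $\langle\!\langle a\rangle\!\rangle\mathbf F p$ has no equivalent in the full epistemic μ-calculus. They translate a sentence into a jumping parity automaton and apply the pigeonhole principle to winning strategies in its acceptance games. They then relate three such games by two bisimulations and assemble a strategy that accepts a wrong tree. Their later treatment [6] also relies, as far as we know, on jumping automata.

We prove the same theorem with no automata, parity games or bisimulations. The only fact we assume is that the operator defined by a positive formula is monotone, so that its least fixpoint is given by the Knaster–Tarski theorem. The simplification comes from comparing two trees with the *same nodes, labels and indistinguishability relation*, which differ only in the parent of one node. A fixpoint computed in either tree can then be substituted into the other. It is a fixpoint there too, so the two least fixpoints are equal.

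Two ideas are taken from [5]: applying the pigeonhole principle to subtrees that demand incompatible strategies, and keeping spare subtrees below nodes where $p$ already holds. Another close precedent is the decomposition theorem of Bojańczyk, Dittmann and Kreutzer [2], proved with parity games. It shows that, across a one-way cut, the μ-calculus sees only the types of the nodes that edges point to. Our Proposition 4 is a simple instance of that principle, and we prove it directly. Lemma 3 is the standard invariance under generated submodels, and our types correspond to the usual Fischer–Ladner closure (see [7]).

Section 2 gives the definitions, Section 3 contains the whole proof, and Section 4 compares it with the original.

## 2 Preliminaries

We use the setting of [5], restricted to what the theorem mentions: one agent $a$, actions $\mathrm{Act}=\{a_0,a_1\}$, and atomic propositions $p,p_{a_0},p_{a_1}$.

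Trees are rooted, have no leaves, and are labelled by sets of propositions. The names of nodes and the order of children play no role. The root has depth $0$. The agent is *synchronous and blind*: her indistinguishability relation is given by $x\sim y$ if and only if $x$ and $y$ have the same depth.

### 2.1 Epistemic μ-calculus

Formulas are generated by

$$\psi ::= X \mid q \mid \neg\psi \mid \psi\vee\psi \mid \Diamond\psi \mid K\psi \mid \mu X.\psi ,$$

where $q$ is a proposition and $X$ is a variable. In $\mu X.\psi$, each free occurrence of $X$ in $\psi$ must lie under an even number of negations.

A *structure* $t$ is a set $W$ of labelled nodes with a child relation and a relation $\sim$. In particular, every tree is a structure. A *valuation* $V$ maps variables to subsets of $W$, and $V[A/X]$ is $V$ with the value of $X$ changed to $A$. The set $[\![\psi]\!]^t_V\subseteq W$ is defined as follows:

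- $[\![X]\!]^t_V=V(X)$, and $[\![q]\!]^t_V$ is the set of nodes labelled with $q$;
- $\neg$ and $\vee$ are complement and union;
- $x\in[\![\Diamond\psi]\!]^t_V$ if some child of $x$ is in $[\![\psi]\!]^t_V$;
- $x\in[\![K\psi]\!]^t_V$ if every $y$ with $x\sim y$ is in $[\![\psi]\!]^t_V$;
- $[\![\mu X.\psi]\!]^t_V$ is the least fixpoint of the monotone map $f(A)=[\![\psi]\!]^t_{V[A/X]}$.

By the Knaster–Tarski theorem, this least fixpoint exists and is contained in every $A$ with $f(A)\subseteq A$.

The value of a formula depends on $V$ only through its free variables. For a *sentence* $\varphi$, that is, a formula with no free variables, $\mathcal L(\varphi,\sim)$ is the class of trees $t$ whose root lies in $[\![\varphi]\!]^t$.

### 2.2 ATL with imperfect information

A *tree-arena* is a tree in which every node other than the root carries exactly one of $p_{a_0},p_{a_1}$, and the root carries neither. A node carrying $p_{a_c}$ is *entered by* $a_c$.

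A *uniform strategy* assigns an action to each node, with the same action at $\sim$-related nodes. For our agent it is therefore a sequence $\alpha=\alpha_0\alpha_1\cdots\in\mathrm{Act}^\omega$. Its *outcomes* are the infinite paths $x_0x_1\cdots$ from the root in which each $x_{d+1}$ is entered by $\alpha_d$.

A tree-arena satisfies $\langle\!\langle a\rangle\!\rangle\mathbf Fp$ if there is a uniform strategy all of whose outcomes visit a node labelled with $p$. We write $\mathcal L(\langle\!\langle a\rangle\!\rangle\mathbf Fp,\mathrm{Act},\sim)$ for the class of these tree-arenas.

**Remark.** The root is $\sim$-related only to itself. Hence the "de re", "de dicto" and plain uniform readings of this formula, all considered in [5], coincide at the root, and the theorem below covers all three.

## 3 Inexpressivity

**Theorem 1** ([5, Theorem 11]). *Let $\sim$ be the synchronous blind relation. For every sentence $\varphi$ of the epistemic μ-calculus,*

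$$\mathcal L(\varphi,\sim)\neq\mathcal L(\langle\!\langle a\rangle\!\rangle\mathbf Fp,\mathrm{Act},\sim).$$

Fix $\varphi$, and rename its variables so that none is bound twice. Let $n$ be its number of subformulas, and let $m=2^{n+1}+1$. We shall find two tree-arenas that agree on $\varphi$ and disagree on $\langle\!\langle a\rangle\!\rangle\mathbf Fp$.

For each nonempty proper subset $S$ of $\{1,\dots,m\}$, build a finitely branching tree-arena $t_S$ as follows.

1. The root has two children $u$ and $v$, both entered by $a_0$.
2. For each $i\in\{1,\dots,m\}$, take a chain of $i+1$ nodes, the first $i$ entered by $a_0$ and the last by $a_1$. Its first node $y_i$ is a child of $u$ if $i\in S$, and a child of $v$ otherwise.
3. The proposition $p$ holds exactly at $v$ and at the last node of each chain.
4. Whenever a node has no child entered by some action, give it a new such child, without $p$. Treat the new nodes in the same way, indefinitely. We call them *padding*.

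Both actions are now available at every node, and a path that enters the padding never sees $p$ afterwards.

**Lemma 2.** *The tree-arena $t_S$ satisfies $\langle\!\langle a\rangle\!\rangle\mathbf Fp$ if and only if $|S|=1$.*

*Proof.* The actions from the root to the end of chain $i$ spell $w_i=a_0^{i+1}a_1$. If $S=\{i\}$, play any sequence beginning with $w_i$. Each outcome either visits $v$, or visits $u$ and follows chain $i$ to its end. In both cases it meets $p$.

Now let $|S|\geq2$ and let $\alpha$ be any strategy. At most one $w_i$ is a prefix of $\alpha$, so we can choose $i\in S$ such that $w_i$ is not. Follow the path from the root through $u$ along chain $i$, for as long as it agrees with $\alpha$. At the first disagreement, $\alpha$ leads into the padding. This gives an outcome that never meets $p$. ∎

For every $S$, both $u$ and $v$ lack exactly the action $a_1$ before step 4. So all the $t_S$ have the same set of nodes $W$, with the same labels and depths, and hence the same relation $\sim$. Only the parents of the $y_i$ vary.

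In particular, the structure $D$ induced on the nodes of depth at least $2$ does not depend on $S$. For a valuation $V$ on $W$, let $V|_D$ be the valuation $X\mapsto V(X)\cap D$.

**Lemma 3.** *For every $S$, every formula $\psi$ and every valuation $V$ on $W$,*

$$[\![\psi]\!]^{t_S}_V\cap D=[\![\psi]\!]^D_{V|_D}.$$

*Proof.* We use induction on $\psi$. The atomic and Boolean cases are immediate. So are the cases of $\Diamond$ and $K$, because the children and the $\sim$-class of a node of $D$ lie in $D$.

For $\mu X.\chi$, let $f$ and $g$ be the corresponding maps on subsets of $W$ and of $D$, with least fixpoints $M$ and $L$. The induction hypothesis gives $f(A)\cap D=g(A\cap D)$ for all $A\subseteq W$. Thus $M\cap D$ is a fixpoint of $g$, and $L\subseteq M\cap D$. Conversely, $A=L\cup(W\setminus D)$ satisfies $f(A)\cap D=g(L)=L$, so $f(A)\subseteq A$. Hence $M\subseteq A$, that is, $M\cap D\subseteq L$. ∎

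We now choose the edge to move. Let $U$ be a valuation on $D$ such that

$$U(X)=[\![\mu X.\chi]\!]^D_U\qquad\text{for every subformula }\mu X.\chi\text{ of }\varphi. \tag{1}$$

To obtain $U$, read (1) as a definition, working from the outermost binders inwards. This is legitimate because each variable has at most one binder, and the free variables of $\mu X.\chi$ are bound further out.

The *type* of $y_i$ is the set of subformulas $\psi$ of $\varphi$ with $y_i\in[\![\psi]\!]^D_U$. There are at most $2^n$ types and $m>2\cdot2^n$, so three distinct nodes $y_i,y_j,y_k$ have the same type. Put

$$t=t_{\{i\}},\qquad t'=t_{\{i,j\}}.$$

Thus $t'$ arises from $t$ by changing the parent of $y_j$ from $v$ to $u$.

```
        t:   root                     t':   root
            /    \                         /    \
           u      v (p)                   u      v (p)
           |     / | \                   / \     | \
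          y_i  y_j y_k ...             y_i y_j  y_k ...
```

*Figure 1. The top of the two trees, without padding. Everything below is identical.*

**Proposition 4.** *For every subformula $\psi$ of $\varphi$ and every valuation $V$ on $W$ with $V|_D=U$,*

$$[\![\psi]\!]^{t}_V=[\![\psi]\!]^{t'}_V.$$

*Proof.* We use induction on $\psi$, for all such $V$ at once. The trees have the same nodes, labels and relation $\sim$, so only $\Diamond$ and $\mu$ need an argument.

*Case $\psi=\Diamond\chi$.* By induction, $\chi$ has the same value $A$ in both trees. By Lemma 3, $A\cap D=[\![\chi]\!]^D_U$, so $A$ contains all or none of $y_i,y_j,y_k$. Only $u$ and $v$ have different children in the two trees. If $A$ contains all three nodes, then $u$ and $v$ satisfy $\Diamond\chi$ in both trees, through $y_i$ and $y_k$ respectively. If it contains none, moving $y_j$ does not change which nodes have a child in $A$.

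*Case $\psi=\mu X.\chi$.* Let $M=[\![\psi]\!]^t_V$ and $M'=[\![\psi]\!]^{t'}_V$. By Lemma 3 and (1),

$$M\cap D=M'\cap D=U(X).$$

So the induction hypothesis applies to $V[M/X]$, and gives

$$[\![\chi]\!]^{t'}_{V[M/X]}=[\![\chi]\!]^{t}_{V[M/X]}=M.$$

Thus $M$ is a fixpoint of the map whose least fixpoint is $M'$, and $M'\subseteq M$. The same argument with $V[M'/X]$ gives $M\subseteq M'$. ∎

*Proof of Theorem 1.* Apply Proposition 4 to $\psi=\varphi$, with $U$ regarded as a valuation on $W$. It shows that $t$ and $t'$ both satisfy $\varphi$ or both fail it. By Lemma 2, $t$ satisfies $\langle\!\langle a\rangle\!\rangle\mathbf Fp$ and $t'$ does not. ∎

## 4 Conclusions

We have obtained the inexpressibility theorem of [5], for sentences with arbitrary nesting of fixpoints and knowledge, from the pigeonhole principle and two short inductions. Types of nodes take the place of the automaton states visited by winning strategies, so no translation into automata is needed. The two trees share their entire lower part, which removes the game bisimulations and the theorem that transfers winning strategies along them. The assembly of a new winning strategy is replaced by the two inclusions that end Proposition 4. The equivalence with jumping automata and the bounded-memory corollaries of [5] are separate results, which we neither use nor reprove.

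The proof also shows what the logic misses. Whether the agent wins depends on whether one chain or two hang below $u$. The modality $\Diamond$ sees only which types occur among the children of a node, and $K$ sees a whole level without seeing the parents of its nodes.
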